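# The Maximal Safe Set for Attitude Control on SO(3) with One Pointing Cone and Bounded Angular Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines exactly the states from which a rigid body with limited control authority can keep a sensor outside a fixed cone. The result holds for any inertia when the norm of the angular acceleration is bounded, and for an axisymmetric body with the sensor on its axis when the norm of the torque is bounded. The largest separation that can be maintained forever is the minimum, over one revolution of the coasting motion, of the pointing angle plus a universal function of two variables. That function is generated by a planar differential equation and depends on neither the cone nor the body.

The same formula is exact under norm-bounded matched disturbances weaker than the control, and every safe state can be steered to any feasible attitude in finite time. Except at head-on states, the optimal evasive maneuver is unique up to its closest approach and is given by an explicit state feedback. We also find the sharp direction-independent rate limit for controllers whose trajectories depend continuously on the initial state. As the cone shrinks, such controllers need more authority than the optimum by an unbounded factor.

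## 1. Introduction

Telescopes and star trackers must not look at the Sun, and solar panels and heat shields must not turn too far from it. Each requirement excludes a cone of directions for a body-fixed axis. The actuators that enforce it are bounded, so a body that turns fast enough will enter the cone whatever the controller does. It is therefore natural to ask from which attitudes and rates the constraint can still be met.

Artificial potentials enforce pointing constraints by feedback [2,3]. Kulumani and Lee [1] constructed a logarithmic barrier directly on SO(3) and combined it with an adaptive law for matched disturbances. Sawant and Tayebi [4] recently obtained safety and almost global convergence on spheres with star-shaped exclusion zones. These designs prescribe no limit on the input, so they do not identify the states that a given actuator can handle.

A second group of methods respects input limits by staying in a certified invariant set. It includes chains of Lyapunov sublevel sets [5], reference governors [6], and control barrier functions [7]. Ong et al. [8] enlarge the certified set by combining backup controllers, and use five of them for a single pointing cone. These methods give sufficient conditions. A state that fails the test may still be recoverable.

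The set of all recoverable states is the viability kernel [9]. It can be approximated on a grid [10] or learned from optimal control problems [11,12]. The latter approach assumes that every viable state can be brought to rest. Barrier theory [13,14] gives necessary conditions on trajectories in the boundary of the kernel, and leaves the global selection among them to each application. For a point mass in a flat space, these conditions lead to a force of constant direction, as in Isaacs' isotropic rocket [13] and in the recovery maneuvers of Klomp et al. [15]. On SO(3) the optimal direction is in general constant in neither the body frame nor the inertial frame. To our knowledge, the kernel of a pointing cone under three-axis actuation has not been found, even for a spherical body.

This paper finds that kernel for one cone of any half-angle, under either of the two actuator models in Section 2. The best separation that can be maintained between the sensor and the cone axis is

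$$
\min_{0\le \xi\le 2\pi}\big\{\text{separation after coasting through the angle }\xi+\rho(\xi,E)\big\},
$$

where $E$ is the angle needed to brake to rest and $\rho$ is one fixed function. A state-constrained control problem on an infinite horizon is thus reduced to a scalar minimization, which also gives the optimal control.

The proof has three parts. We construct $\rho$ by characteristics, which never cross because they form a cooperative system in suitable variables. We then show that no trajectory can do better than the formula. Finally, a concavity argument and a reflection symmetry show that the formula is attained. The result extends exactly to bounded disturbances, and it proves for this problem the assumption made in [11,12]. It also measures the control authority that is lost by using a smooth law such as that of [1].

## 2. Problem Formulation

### 2.1 Attitude Dynamics

Let $R\in\mathrm{SO}(3)$ be the attitude and $\Omega\in\mathbb R^3$ the angular velocity in the body frame. With $\hat p\,q=p\times q$, the motion obeys

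$$
J\dot\Omega+\Omega\times J\Omega=u+d,\qquad \dot R=R\hat\Omega. \tag{1}
$$

Here $J$ is the inertia matrix, $u$ is the control torque, and $d$ is an unknown measurable disturbance. The sensor points along a body-fixed unit vector $r$, whose inertial direction is $x=Rr$. We consider two models, with constants $a_u>a_d\ge0$.

**(A) Bounded acceleration.** The matrix $J$ and the vector $r$ are arbitrary. The gyroscopic term is cancelled, as in [1], and the bounds are $\|J^{-1}(u-\Omega\times J\Omega)\|\le a_u$ and $\|J^{-1}d\|\le a_d$. Put $\omega=R\Omega$.

**(B) Bounded torque.** The body is symmetric about the sensor axis, so that $J=J_t(I-rr^T)+J_a rr^T$. The bounds are $\|u\|\le J_ta_u$ and $\|d\|\le J_ta_d$. Put $\omega=RJ\Omega/J_t$.

In model (B), the vector $J\Omega/J_t-\Omega$ is parallel to $r$, and $\frac{d}{dt}(RJ\Omega)=R(u+d)$. Both models therefore give

$$
\dot x=\omega\times x,\qquad \dot\omega=\nu+\delta,\qquad \|\nu\|\le a_u,\quad\|\delta\|\le a_d. \tag{2}
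$$

We regard the inertial vectors $\nu$ and $\delta$ as the control and the disturbance. The net authority is $a=a_u-a_d$. A *nominal trajectory* is a solution of $\dot x=\omega\times x$ with Lipschitz $\omega$ and $\|\dot\omega\|\le a$. We write

$$
w=\|\omega\|,\qquad e=\omega/w,\qquad E=\frac{w^2}{2a}.
$$

We call $E$ the *braking angle*. When $\omega=0$, the unit vector $e$ is arbitrary.

### 2.2 State Inequality Constraint

Let $v$ be a fixed inertial unit vector and let $\phi=\angle(x,v)\in[0,\pi]$. The constraint is

$$
r^TR^Tv\le\cos\theta,\qquad\text{that is,}\qquad \phi\ge\theta. \tag{3}
$$

We allow $0<\theta<\pi$, which includes keep-in cones about $-v$. Define the *best clearance* of a state by

$$
V(x,\omega)=\sup\ \inf_{t\ge0}\phi(t), \tag{4}
$$

where the supremum is over nominal trajectories from that state.

By the Arzelà–Ascoli theorem, nominal trajectories with bounded initial rates form a compact set under locally uniform convergence. The infimum in (4) is upper semicontinuous on this set. Hence the supremum is attained and $V$ is upper semicontinuous. We call a maximizing trajectory *optimal*. The maximal safe set without disturbance is $\{V\ge\theta\}$, and the objective is to compute $V$.

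## 3. Maximal Safe Set on SO(3)

We first construct the function $\rho$. For $0<\xi<2\pi$ and $E>0$, put

$$
S=2\sin\frac\xi2,\qquad c=\cos\frac\xi2,\qquad z=\frac{S}{2E}.
$$

**Proposition 1 (Evasion Function).** *Consider the initial value problem*

$$
\frac{dE}{d\xi}=\frac{\chi}{1+z^2},\qquad
\frac{d\chi}{d\xi}=\frac{1-\chi^2}{1+z^2}\left(\frac1E-\frac{c\chi}{S}\right), \tag{5}
$$

*with $E(0)=E_0>0$ and $\chi=O(\xi)$ as $\xi\to0$. The following properties hold.*

*(i) For each $E_0$ there is a unique solution on $(0,2\pi)$, and $0<\chi<1$. The graphs of $E$ are disjoint and fill a region $E>E_c(\xi)$, where $\xi/2\le E_c(\xi)\le\xi$. Thus $\chi$ is a function of $(\xi,E)$ on this region. It extends continuously by $\chi=1$ to $0<E\le E_c(\xi)$.*

*(ii) Define*

$$
P(\xi,E)=\frac{z}{\sqrt{1+z^2-\chi^2}},\qquad \rho(\xi,E)=\int_0^\xi P(s,E)\,ds. \tag{6}
$$

*Then $\rho$ is $C^1$ on $(0,2\pi)\times(0,\infty)$, with*

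$$
\partial_\xi\rho=P\in(0,1],\qquad \partial_E\rho=-\chi P. \tag{7}
$$

*It has a Lipschitz extension to $[0,2\pi]\times[0,\infty)$.*

*(iii) For $0<\xi<2\pi$ we have $\rho\ge\xi-E$, with equality exactly when $E\le E_c(\xi)$. Moreover,*

$$
\rho(\xi,E)\ge\frac4E\sin^2\frac\xi4\qquad\text{for }E\ge1, \tag{8}
$$

*and the ratio of the two sides tends to one as $E\to\infty$.*

*Proof.* See Appendix A.1.

No parameter of the problem appears in (5), so $\rho$ and $\chi$ can be tabulated once. If the body coasts with constant $\omega$ through the angle $\xi$, the sensor moves to $\exp(\xi\hat e)x$. Define

$$
F(\xi;x,\omega)=\angle\big(\exp(\xi\hat e)x,\,v\big)+\rho\Big(\xi,\frac{\|\omega\|^2}{2a}\Big). \tag{9}
$$

The next result shows that the control can gain at most $\rho$ over the separation at any point of the coasting motion.

**Proposition 2 (Unavoidable Approach).** *Every nominal trajectory from $(x,\omega)$ satisfies $\inf_{t\ge0}\phi(t)\le F(\xi;x,\omega)$ for all $\xi\in[0,2\pi]$.*

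*Proof.* See Appendix A.2.

### 3.1 Safe Set without Disturbance

The main result is that the smallest of these upper bounds is attained.

**Proposition 3 (Exact Clearance).** *In models (A) and (B), every state satisfies*

$$
V(x,\omega)=\min_{0\le\xi\le2\pi}F(\xi;x,\omega). \tag{10}
$$

*In particular, $V$ is continuous, and a nominal trajectory satisfying (3) forever exists if and only if this minimum is at least $\theta$.*

*Proof.* See Appendix A.3.

For comparison, a point mass at $p$ in a flat space can avoid the origin by the distance $\min_{t\ge0}\{\|p+t\dot p\|+at^2/2\}$. This elementary formula is a model for (10). If $S$ and $c$ are replaced by $\xi$ and $1$, then (5) gives $\chi=z$ and $\rho=\xi^2/(4E)$ for $\xi\le2E$, which is $at^2/2$ at $t=\xi/w$.

The minimizer in (10) determines the control. Evasion is needed when $V<\phi$. We call a state *head-on* if $\omega\cdot(v-x)=0$. For $\omega\ne0$, this means that the coasting sensor passes exactly through $v$. Let

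$$
\mathcal O=\{(x,\omega):V<\phi,\ \ \omega\cdot(v-x)\ne0\}.
$$

**Proposition 4 (Optimal Evasion).** *The following properties hold on the open set $\mathcal O$.*

*(i) The minimizer $\xi$ in (10) is unique, it lies in $(0,2\pi)$, and $V$ is $C^1$.*

*(ii) Put $y=\exp(\xi\hat e)x$. The component of $\exp(-\xi\hat e/2)(v\times y)$ orthogonal to $e$ is nonzero. Let $f$ be its unit direction, and define*

$$
e^\star=-\chi(\xi,E)\,e+\sqrt{1-\chi(\xi,E)^2}\;f. \tag{11}
$$

*Along any solution of (2) in $\mathcal O$,*

$$
\dot V=w\,P(\xi,E)\left(\frac{e^\star\cdot\dot\omega}{a}-1\right). \tag{12}
$$

*(iii) All optimal trajectories from a state of $\mathcal O$ coincide up to the first time at which $\phi=V$, and this time is finite. Before it, they remain in $\mathcal O$ and satisfy $\dot\omega=ae^\star$.*

*Proof.* See Appendix A.4.

Thus $\chi$ is the component of the optimal unit control that is spent on braking. The remainder turns the axis of rotation.

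### 3.2 Safe Set with Disturbance

By (12), the control $\nu=a_ue^\star$ gives $\dot V\ge0$ on $\mathcal O$ for every admissible disturbance. We now show that (10) is the exact robust test at all states. A controller is *causal* if its output on $[0,t]$ depends only on the initial state and on the disturbance on $[0,t]$. This includes adaptive and hybrid feedback laws with well-defined solutions.

**Proposition 5 (Robust Safety and Reorientation).** *Let $R_d$ satisfy (3), and compute $V$ with $a=a_u-a_d$. In models (A) and (B), the following conditions on the initial state are equivalent.*

*(i) $V\ge\theta$.*

*(ii) Some causal controller enforces (3) for all time against every admissible disturbance.*

*(iii) Some causal controller does so, brings the body to $(R_d,0)$ in finite time, and holds it there.*

*When they hold, the body can first be brought safely to rest within the time $4\|\omega(0)\|/a$.*

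*Proof.* See Appendix A.5.

The equivalence includes the boundary $V=\theta$. Requiring convergence to the target therefore removes no state from the safe set.

## 4. Consequences and Examples

### 4.1 Rate Limits and Continuous Feedback

After deployment or a fault, the magnitude of the angular rate may be known while its direction is not. Smooth feedback laws, including that of [1], produce trajectories that depend continuously on the initial state. This property alone restricts the rates that they can handle.

**Proposition 6 (Two Sharp Rate Limits).** *Consider model (A) or (B) with $a_d=0$. Fix an initial attitude with $\phi>\theta$, and consider all initial $\omega$ of a given norm $w>0$.*

*(i) All of these states are safe if and only if $\rho(\phi,E)\ge\theta$.*

*(ii) They admit safe trajectories that depend continuously on the initial $\omega$, uniformly on bounded time intervals, if and only if $\phi-E\ge\theta$.*

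*Proof.* See Appendix A.6.

Part (ii) is a quantitative instance of the obstruction that Lamport calls Buridan's principle [17]. A continuous controller needs the acceleration $w^2/(2(\phi-\theta))$, which is what it takes to stop short of the cone. By Proposition 1(iii), the true minimum is asymptotic to $\theta w^2/(8\sin^2(\phi/4))$ as $\theta\to0$. The ratio of the two is unbounded.

For example, take the half-angle $\theta=12^\circ$ from the experiment in [1], and let $\phi=135^\circ$. A continuous controller requires $E<2.15$ rad. By (8), every direction is recoverable up to at least $E=5.89$ rad. Continuity therefore costs a factor of more than $2.7$ in control authority.

### 4.2 General Inertia and Several Cones

The formula also gives information beyond the setting in which it is exact. Let $\lambda_m$ and $\lambda_M$ be the extreme eigenvalues of $J$, and put $\kappa=(\lambda_M-\lambda_m)/2$.

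**Proposition 7 (Extensions).**

*(i) Let $J$ and $r$ be arbitrary, let $d=0$, and fix a state with $\phi>\theta$. Let $U_*$ be the infimum of the bounds on $\|u\|$ under which (3) can be enforced forever. Let $a_*$ be the infimum of the values of $a$ for which $V(Rr,R\Omega)\ge\theta$. Then*

$$
\lambda_ma_*-\kappa\frac{\|J\Omega\|^2}{\lambda_m^2}\ \le\ U_*\ \le\ \lambda_Ma_*+\kappa\|\Omega\|^2 .
$$

*(ii) In model (A) or (B), let the sensor be subject to finitely many cones $(v_i,\theta_i)$, with best clearances $V_i$. The conditions $V_i\ge\theta_i$ are necessary for safety. They are sufficient if $\angle(v_i,v_j)-\theta_i-\theta_j>8E$ for all $i\ne j$.*

*Proof.* See Appendix A.7.

## 5. Conclusions

We have determined the maximal safe set of one pointing cone for a rigid body with bounded angular acceleration, and for an axisymmetric body with bounded torque and an axial sensor. Membership is decided by a scalar minimization along the coasting motion. The same minimization gives the optimal evasive control away from head-on states, and it remains exact under bounded disturbances. In these models, every safe set certified by a potential, a governor or a barrier function lies in $\{V\ge\theta\}$, so its conservatism can be measured directly.

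For a torque-limited body without the axial symmetry, we have obtained only two-sided bounds. That case and the case of closely spaced cones remain open.

## Appendix

In A.2–A.6 we rescale time so that $a=1$. Then $E=w^2/2$ and $z=S/w^2$. On a nominal trajectory we write $\nu=\dot\omega$, and $\nu_\perp$ denotes its component orthogonal to $e$. Throughout, $b=z^2/(1+z^2)$. For $P>0$, the definition (6) of $P$ is equivalent to each of

$$
z^2(1-P^2)=P^2(1-\chi^2),\qquad \frac{b}{P^2}=1-(1-b)\chi^2. \tag{13}
$$

### A.1 Proof of Proposition 1

*Existence.* Primes denote derivatives in $\xi$. Put

$$
k=\frac{\chi}{z},\qquad \bar k=\frac{2}{1+c}=1+\tan^2\frac\xi4,\qquad G=ck(1+k^2)-2 .
$$

Since $S'=c$ and $(1-b)\chi^2=bk^2$, system (5) becomes

$$
E'=\frac{2ESk}{S^2+4E^2},\qquad Sk'=2(1-ck)+bG. \tag{14}
$$

The second equation says $(S^2k)'=2S+SbG$. The condition $\chi=O(\xi)$ means that $k$ is bounded near zero. The problem is therefore equivalent to

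$$
E=E_0+\int_0^\xi\frac{2ESk}{S^2+4E^2},\qquad k=\bar k+\frac1{S^2}\int_0^\xi SbG. \tag{15}
$$

As $b=O(\xi^2)$, the right-hand side is a contraction in the supremum norm on a short interval. This gives a unique local solution, which depends smoothly on $E_0$. For $\xi>0$ the equations are regular.

*Bounds.* Equation (15) gives $k=1+O(\xi^2)$, hence $G=O(\xi^2)$, and hence $k=\bar k+O(\xi^4)$. Thus $k>1$ for small $\xi>0$. At $k=1$, equation (14) gives $Sk'=2(1-c)(1-b)>0$, so $k>1$ persists. The set $\chi=1$ is invariant under (5). Consequently

$$
0<z<\chi<1,\qquad \chi/2\le E'\le1,
$$

and the solution exists on $(0,2\pi)$.

Because $c\bar k=2-\bar k$, the value of $G$ at $k=\bar k$ is $-\bar k(\bar k-1)^2$. Hence $Y=S^2(k-\bar k)$ satisfies

$$
Y'=-Sb\,\bar k(\bar k-1)^2+\frac bS\,\Gamma\,Y,\qquad Y(0)=0,
$$

where $\Gamma$ is the divided difference of $G$ between $k$ and $\bar k$. The coefficient of $Y$ is locally bounded on $[0,2\pi)$, so $Y\le0$. Thus $k\le\bar k$, or equivalently $ck\le2-k$. It follows that

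$$
G\le(2-k)(1+k^2)-2=-k(k-1)^2\le0. \tag{16}
$$

*The characteristics do not cross.* Inequality (16) makes (14) cooperative in the sense of [19], and we argue directly. Let $X=\partial E/\partial E_0$ and $Z=S^2\,\partial k/\partial E_0$. Then $X(0)=1$, $Z(0)=0$, and

$$
X'=\partial_E\Big(\frac{2ESk}{S^2+4E^2}\Big)X+\frac{2E}{S(S^2+4E^2)}Z,\qquad
Z'=S(\partial_Eb)\,G\,X+\frac bS(\partial_kG)\,Z .
$$

The diagonal coefficients are locally bounded on $[0,2\pi)$. The other two are nonnegative, since $\partial_Eb<0$. While $X>0$, the second equation gives $Z\ge0$, and the first then prevents $X$ from reaching zero. Hence $X>0$ throughout.

Therefore $E_0\mapsto E(\xi)$ is a diffeomorphism of $(0,\infty)$ onto $(E_c(\xi),\infty)$, where $E_c$ is the limit as $E_0\to0$. The function $E_c$ is $1$-Lipschitz and is at most $\xi$. From (5) and $2-ck\ge k>1$,

$$
(\operatorname{artanh}\chi)'=\frac{(1-b)(2-ck)}{2E}\ge\frac1{4(E_0+\xi)} .
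$$

So $\chi\to1$ as $E_0\to0$, locally uniformly for $\xi>0$. This proves continuity across $E=E_c$. Together with $E'\ge\chi/2$, it also gives $E_c\ge\xi/2$. Part (i) follows.

*The derivatives of $\rho$.* Put $Q=\chi P$. By (13),

$$
P=h(\xi,E,Q):=\sqrt{b+(1-b)Q^2},\qquad \frac{1-Q^2}{Q^2}=\frac{1-\chi^2}{b\chi^2}.
$$

Along a characteristic, $b'/b=2(1-b)(c/S-E'/E)$. Differentiate the last identity logarithmically and use (5) and (13). This gives

$$
Q'=\frac{b(1-b)(1-Q^2)}{EP}=-\partial_Eh,\qquad E'=(1-b)\chi=\partial_Qh .
$$

For $P$ and $Q$ regarded as functions of $(\xi,E)$, these equations say that $\partial_\xi Q+\partial_EP=0$ on $E>E_c$. On $E\le E_c$ we have $P=Q=1$.

The form $P\,d\xi-Q\,dE$ is thus continuous, and it is closed on each side of a Lipschitz graph. Green's theorem on the two sides shows that its integral around every rectangle vanishes. It therefore has a $C^1$ primitive. Since $\chi\le\bar kz$ for $E>E_c$, both $P$ and $Q$ tend to zero as $\xi\to0$, locally uniformly in $E>0$. The primitive that vanishes at $\xi=0$ is $\rho$. Its partial derivatives are bounded by one, which proves (ii).

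On $E\le E_c$, the function $\rho-\xi+E$ is constant. The constant is zero because $0\le\rho\le\xi$ and $E_c\le\xi$. On $E>E_c$ we have $\partial_E\rho>-1$, which gives the first assertion of (iii).

Finally, $P\ge\min(1,z)$, because $\chi>z$ on $E>E_c$. For $E\ge1$ we have $z\le1$, and integration gives (8). For fixed $\xi<2\pi$, the bound $\chi\le\bar kz$ gives $P=z(1+O(E^{-2}))$ uniformly on $(0,\xi]$ as $E\to\infty$. ∎

### A.2 Proof of Proposition 2

We use a kinematic identity. The inertial angular velocity of a time-varying rotation $\exp(\xi\hat e)$ is

$$
\dot\xi e+\sin\xi\,\dot e+(1-\cos\xi)\,e\times\dot e .
$$

Hence, for any vector $q$ with $\dot q=\omega\times q$, the vector $\exp(\xi\hat e)q$ rotates with angular velocity

$$
\varpi=(\dot\xi+w)\,e+S\exp(\xi\hat e/2)\,\dot e,\qquad \dot e=\nu_\perp/w. \tag{17}
$$

The two terms of $\varpi$ are orthogonal. Also, the angle in (9) is at least $\phi-\xi$, so Proposition 1(iii) gives

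$$
F(\xi)\ge\phi-E,\qquad F(0)=\phi. \tag{18}
$$

By continuity it suffices to treat $\xi_0\in(0,2\pi)$. Suppose that $\phi(t)\ge\theta'>F(\xi_0;x(0),\omega(0))$ for all $t$. Put $s(t)=\int_0^tw$ and, while $s(t)\le\xi_0$, define

$$
M(t)=\min_{0\le\xi\le\xi_0-s(t)}F(\xi;x(t),\omega(t)).
$$

This function is continuous. While $M<\theta'$, (18) shows that $E\ge\theta'-M>0$ and that every minimizer is positive. In particular, $M$ is locally Lipschitz there.

Take such a time at which $M$ and $\omega$ are differentiable, and let $\xi$ be a minimizer. For any $\eta\ge0$ and small $\tau>0$, the value $\xi-(s(t+\tau)-s(t))-\eta w\tau$ is admissible at time $t+\tau$. By (7), (17) and $\dot E=w\,\nu\cdot e$,

$$
\dot M\le w\Big[\sqrt{\eta^2+z^2\|\nu_\perp\|^2}-P(1+\eta)-\chi P\,\nu\cdot e\Big].
$$

For $L\ge0$, the infimum of $\sqrt{\eta^2+L^2}-P\eta$ over $\eta\ge0$ is $L\sqrt{1-P^2}$. Using (13) and the Cauchy–Schwarz inequality, we obtain

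$$
\dot M\le wP\Big[\sqrt{1-\chi^2}\,\|\nu_\perp\|-\chi\,\nu\cdot e-1\Big]\le0 .
$$

Thus $M(t)\le M(0)<\theta'$, and $w$ is bounded away from zero. So $s$ reaches $\xi_0$ in finite time. At that time $\phi=M<\theta'$, a contradiction. ∎

### A.3 Proof of Proposition 3

By Proposition 2, it remains to prove $V\ge\min F$. The function $\min F$ is continuous, including at $\omega=0$ by (18), and $V$ is upper semicontinuous. It therefore suffices to treat the dense set of states that are not head-on. If $V=\phi$, the inequality follows from $F(0)=\phi$.

We may thus assume that the initial state lies in $\mathcal O$. In this subsection and the next, $\theta$ denotes its best clearance. Coasting avoids $v$, so $0<\theta<\phi(0)$. Fix an optimal trajectory.

**Step 1: two elementary maneuvers.** For $0<\phi<\pi$, put $n=v\times x/\sin\phi$ and write $\omega=\alpha v+\beta x+\dot\phi\,n$. Since $\dot n=\alpha\,v\times n$,

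$$
\ddot\phi=\nu\cdot n-g,\qquad g=\alpha\beta\sin\phi. \tag{19}
$$

*From a state with $\dot\phi=0$ and $g\le1$, the body can stop without $\phi$ falling below its initial value.* If $g<0$, the state is the point of its coasting circle nearest to $v$. The straight braking control $\nu=-e$ keeps $x$ on that circle.

If $0\le g\le1$, keep $\alpha$ and $\beta$ at their initial values and let $w_0$ be the initial rate. Put $\omega=\eta(\alpha v+\beta x)$, where $\eta$ decreases from one to zero according to

$$
t=w_0\int_\eta^1\frac{ds}{\sqrt{1-s^4}}. \tag{20}
$$

Then $\phi$ is constant and $\|\dot\omega\|^2=w_0^2\dot\eta^2+\eta^4g^2\le1$.

*From a state with $\dot\phi\le0$ and $g<1$, we have*

$$
V\ge\phi-\frac{\dot\phi^2}{2(1-g)}. \tag{21}
$$

We may assume that the right-hand side is positive. Apply $\nu=n$, which keeps $\omega\cdot v$ and $\omega\cdot x$ constant. With these two quantities fixed, $g$ is the derivative in $\phi$ of the convex function

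$$
\frac{(\omega\cdot v-\omega\cdot x)^2}{8\sin^2(\phi/2)}+\frac{(\omega\cdot v+\omega\cdot x)^2}{8\cos^2(\phi/2)} .
$$

So $g$ does not increase while $\phi$ decreases. By (19), $\dot\phi$ reaches zero before $\phi$ falls below the right-hand side of (21). The first maneuver then applies.

**Step 2: the closest approach occurs at a finite time and is nondegenerate.** Let $T\in(0,\infty]$ be the first time at which $\phi=\theta$. For $t<T$, the best clearance of the current state equals $\theta$. It is at least $\theta$, and a larger value would improve the optimal trajectory.

By (19) and (21), for almost every $t<T$ at which $\phi<\pi$ and $\dot\phi<0$,

$$
\dot\phi^2\ge2(1-g)(\phi-\theta)\ge2\ddot\phi\,(\phi-\theta).
$$

The first inequality is trivial when $g\ge1$. Thus $\sqrt{\phi-\theta}$ is concave on every interval where $\dot\phi<0$.

Some time before $T$ has $\phi<\pi$ and $\dot\phi<0$. From then on, the derivative of $\sqrt{\phi-\theta}$ stays below a negative constant. Hence $T<\infty$, and $\phi-\theta\ge C(T-t)^2$ just before $T$, for some $C>0$. Since $T$ minimizes $\phi$, we have $\dot\phi(T)=0$. The inequality $\ddot\phi\le1-g$ now forces $g(T)<1$.

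**Step 3: first variation.** Put $N=n(T)$, and define

$$
\dot\mu=\omega\times\mu,\quad\mu(T)=N,\qquad \lambda(t)=\int_t^T\mu .
$$

Perturb the initial state to $(\exp(\epsilon\hat\zeta_0)x(0),\ \omega(0)+\epsilon\sigma_0)$. Perturb the control to $\nu+\epsilon(\tilde\nu-\nu)$, where $\|\tilde\nu\|\le1$. The variations of $x$ and $\omega$ are $\zeta\times x$ and $\sigma$, where $\dot\zeta=\omega\times\zeta+\sigma$ and $\dot\sigma=\tilde\nu-\nu$. Differentiating $\mu\cdot\zeta+\lambda\cdot\sigma$ shows that the variation of $\phi(T)$ is

$$
D=\mu(0)\cdot\zeta_0+\lambda(0)\cdot\sigma_0+\int_0^T\lambda\cdot(\tilde\nu-\nu)\,dt .
$$

We claim that the best clearance $V_\epsilon$ of the perturbed initial state satisfies

$$
\liminf_{\epsilon\downarrow0}\frac{V_\epsilon-\theta}{\epsilon}\ge D. \tag{22}
$$

Choose $\tau>0$ so small that $\phi<\pi$ and $g<1$ on $[T-\tau,T]$, and $\dot\phi(T-\tau)<0$. On $[0,T-\tau]$, the perturbed angle $\phi_\epsilon$ exceeds $\theta$ by a fixed amount for small $\epsilon$. On $[T-\tau,T]$,

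$$
\phi_\epsilon\ge\theta+\epsilon\min_{[T-\tau,T]}\partial_\epsilon\phi_\epsilon\big|_{\epsilon=0}-O(\epsilon^2).
$$

Follow the perturbed trajectory to the first zero of $\dot\phi_\epsilon$ in this interval, or to $T$ if there is none. At that time $\dot\phi_\epsilon\le0$ and $\dot\phi_\epsilon=O(\epsilon)$. By (21), the subsequent loss of clearance is $O(\epsilon^2)$. Letting $\epsilon\to0$ and then $\tau\to0$ proves (22).

For $\zeta_0=\sigma_0=0$, (22) gives $D\le0$ for every $\tilde\nu$. The zeros of $\lambda$ are isolated, because $\|\dot\lambda\|=1$. Hence $\nu=\lambda/\|\lambda\|$ almost everywhere. Differentiation and evaluation at $T$, where $N\cdot\omega=0$, now give in turn

$$
\mu+\omega\times\lambda=N,\qquad \mu\cdot\omega=-\|\lambda\|,\qquad \lambda\cdot\omega=-2\int_t^T\|\lambda\|. \tag{23}
$$

The last identity shows that $\lambda\ne0$ and $\omega\ne0$ on $[0,T)$. There $(x,\omega,\mu,\lambda)$ solves an analytic differential equation. So every optimal trajectory from the given state is real analytic before its first contact.

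**Step 4: the trajectory is not head-on before $T$.** Suppose that $\omega\cdot(v-x)=0$ at some $t_1\in(0,T)$. Let $\Pi$ be the mirror reflection that exchanges $v$ and $x(t_1)$. It fixes $\omega(t_1)$. Let $\dot A=\hat\omega A$ with $A(t_1)=I$, and for $t\ge t_1$ put

$$
\tilde x=\Pi A^Tv,\qquad\tilde\omega=\Pi A^T\omega .
$$

Since $\det\Pi=-1$, we have $\dot{\tilde x}=\tilde\omega\times\tilde x$ and $\dot{\tilde\omega}=\Pi A^T\nu$. This is a nominal trajectory from the same state at $t_1$, and

$$
v\cdot\tilde x=v\cdot x,\qquad \tilde\omega\cdot(v-\tilde x)=-\omega\cdot(v-x).
$$

Joining it to the original trajectory at $t_1$ gives an optimal trajectory with the same $T$. By Step 3, both are analytic on $[0,T)$, so they coincide there. Thus $\omega\cdot(v-x)$ vanishes on $[t_1,T)$. By analyticity it also vanishes at $t=0$, a contradiction.

It follows that $\omega(T)\ne0$. Suppose otherwise, and put $s=T-t$ and $\ell(s)=\max_{[T-s,T]}\|\mu-N\|$. Then

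$$
\|\lambda-sN\|\le s\ell,\qquad\|\nu-N\|\le2\ell,\qquad\|\omega+sN\|\le2s\ell .
$$

The first identity in (23) gives $\ell\le3s^2\ell$. Near $T$, therefore, $\mu=N$ and $\omega=-sN$. But $\mu\perp x$ at all times and $N\perp v$. These states would be head-on, which we have excluded.

**Step 5: the trajectory follows a characteristic.** Along the trajectory, define

$$
P=\|\lambda\|/w,\qquad \chi=-\nu\cdot e .
$$

We show that these agree with the functions of Proposition 1. By (23), $\mu\cdot e=N\cdot e=-P$. We have $P(T)=0$, while $P$ and $\chi$ are positive for $t<T$. Since $\|\lambda\|\sim T-t$, the last identity in (23) also gives $\chi=O(T-t)$.

While $P<1$, the unit vectors $\mu$ and $N$ make the same angle with $e$ and are not parallel to it. Hence there is a unique continuous angle $\xi(t)$ with $\xi(T)=0$ and

$$
N=\exp(\xi\hat e)\mu. \tag{24}
$$

We work on the maximal subinterval of $[0,T]$ ending at $T$ on which $P<1$ and $|\xi|<2\pi$. Put $\Sigma=\sqrt{1-P^2}$, and define a unit vector $f\perp e$ by

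$$
N=-Pe+\Sigma\exp(\xi\hat e/2)f,\qquad \mu=-Pe+\Sigma\exp(-\xi\hat e/2)f. \tag{25}
$$

Then $N-\mu=\Sigma S\,e\times f$. By (23), this equals $w^2P\,e\times\nu$. For $t<T$ it follows that

$$
\nu=-\chi e+\frac{z\Sigma}{P}f. \tag{26}
$$

Since $\|\nu\|=1$, the relations (13) hold.

Apply (17) to $q=\mu$. As $N$ is constant, $\varpi=\dot\psi N$ for a function $\psi$, which we normalize by $\psi(T)=\theta$. Compare the components of (17) across and along $e$, using (25) and (26). Then differentiate $P=-N\cdot e$ and $E=w^2/2$. The result is

$$
\dot\psi=\frac{wz^2}{P},\qquad\dot\xi=-w(1+z^2),\qquad \dot P=-\frac{cz\Sigma^2}{wP},\qquad\dot E=-w\chi. \tag{27}
$$

In particular, $\xi>0$ for $t<T$, and we may use $\xi$ as the independent variable:

$$
E'=(1-b)\chi,\qquad P'=\frac{cb(1-P^2)}{SP},\qquad\psi'=-\frac bP .
$$

Logarithmic differentiation of $1-\chi^2=z^2(1-P^2)/P^2$, together with (13), gives

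$$
-\frac{\chi\chi'}{1-\chi^2}=\frac cS\Big(1-\frac b{P^2}\Big)-\frac{(1-b)\chi}{E}
=(1-b)\chi\Big(\frac{c\chi}{S}-\frac1E\Big).
$$

Since $\chi>0$ and $\chi=O(\xi)$, the pair $(E,\chi)$ is the solution of (5) with $E_0=E(T)>0$. Along it, $\rho'=P-\chi PE'=b/P$. Therefore

$$
\psi=\theta-\rho(\xi,E).
$$

Now apply (17) to $q=x$. The vector $y=\exp(\xi\hat e)x$ rotates about $N$ at the rate $\dot\psi$, and $y(T)=\exp(\theta\hat N)v$. Thus $y=\exp(\psi\hat N)v$. By Step 4, $e\cdot y=e\cdot x\ne e\cdot v$ for $t<T$, so $y\ne v$. Hence $0<\psi\le\theta$ and $\angle(y,v)=\psi$.

At the left end of our interval, $\xi$ cannot tend to $2\pi$. That would give $y=x$, and hence $\phi\le\theta$ at a time before $T$. Nor can $P$ tend to one, since $\chi<1$ along a characteristic for $\xi<2\pi$. The interval is therefore all of $[0,T]$. At $t=0$,

$$
F(\xi)=\psi+\rho(\xi,E)=\theta=V .
$$

This proves (10). ∎

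### A.4 Proof of Proposition 4

Keep the notation of A.3 and evaluate at $t=0$. Let $\xi_1$ be any minimizer. It is interior, because $F(0)$ and $F(2\pi)$ are at least $\phi>V$. The vector $y_1=\exp(\xi_1\hat e)x$ differs from $v$ because the state is not head-on. It differs from $-v$ because $V<\pi$. Let $N_1$ be the unit direction of $v\times y_1$.

The function $F(\xi_1;\cdot)$ is $C^1$ near the initial state and touches $V$ from above there. Apply (22) with $\tilde\nu=\nu$ and with both signs of $(\zeta_0,\sigma_0)$. It follows that the differential of $F(\xi_1;\cdot)$ is

$$
\mu\cdot\zeta_0+\lambda\cdot\sigma_0. \tag{28}
$$

Rotating $x$ alone gives $\exp(-\xi_1\hat e)N_1=\mu$. Rotating $x$ and $\omega$ together, so that $\sigma_0=\zeta_0\times\omega$, gives $N_1=\mu+\omega\times\lambda=N$. Thus $\xi_1$ satisfies (24). Since $\mu$ is not parallel to $e$, we conclude that $\xi_1=\xi$.

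A unique minimizer depends continuously on the state. By the envelope theorem [20], $V$ is then $C^1$, with differential (28). This proves (i).

Equations (25) and (26) identify $f$ with the vector in (ii), and give $\lambda=wPe^\star$. Hence

$$
\dot V=\mu\cdot\omega+\lambda\cdot\dot\omega=wP(e^\star\cdot\dot\omega-1),
$$

which is (12) in the scaled time.

Finally, (28) determines $\mu(0)$ and $\lambda(0)$ from the initial state. The differential equation of Step 3 then determines the trajectory up to $T$. Steps 2, 4 and 5 give the remaining assertions of (iii). ∎

### A.5 Proof of Proposition 5

We first prove a stopping property. *From every state there is an optimal trajectory that is at rest by the time $4w(0)$ and satisfies*

$$
w(t)\le w(0),\qquad\int_0^\infty w\,dt\le4E(0). \tag{29}
$$

By compactness and the continuity of $V$, it suffices to treat states that are not head-on and have $\phi<\pi$ and $\dot\phi\ne0$. For the same reason, we may allow an arbitrarily short initial segment. Let $\theta_0>0$ be the best clearance. If $\phi=\theta_0$, then $\dot\phi>0$, and we follow an optimal trajectory briefly. We may therefore start with $\phi>\theta_0$ and $V\ge\theta_0$.

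Apply $\nu=-e$ until the body stops or $V=\theta_0$. In the first case we are done. In the second case, let $w_1>0$ and $E_1$ be the current rate and braking angle. The state is still not head-on, because $e\cdot(v-x)$ has not changed.

If $\phi=\theta_0$ at this time, then $\dot\phi=0$, and $g\le1$ by (19). If $\phi>\theta_0$, follow the arc of A.3 to its contact, where again $\dot\phi=0$ and $g\le1$. On this arc $w$ decreases, $\dot\xi\le-w$, and $w^2=2E\ge\xi$ by Proposition 1(i). Its duration is thus at most $2w_1$, and $\int w\le2E_1$ along it.

Finish with the first maneuver of Step 1. Whether it is straight braking or (20), it takes time at most $\pi w_1/2$ and adds at most $\pi E_1/2$ to $\int w$. Since $2+\pi/2<4$, the stopping property follows.

*(i) implies (iii).* Bring the nominal motion to rest as above. The feasible attitudes form a connected smooth manifold with boundary, so a smooth feasible path leads to $R_d$. Traverse it from rest to rest. Slowing the traversal scales $\dot\omega$ quadratically [18], so a slow traversal is nominal in both models.

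Let $\omega_n(t)$ denote the whole nominal motion, extended by zero. Use the integral sliding mode law [16]

$$
\nu=\dot\omega_n-a_d\frac{\omega-\omega_n}{\|\omega-\omega_n\|},
$$

in the sense of Filippov. It satisfies $\|\nu\|\le a_u$ and $\frac d{dt}\|\omega-\omega_n\|^2\le0$. Hence $\omega=\omega_n$ for every disturbance. In both models, $\omega(\cdot)$ and $R(0)$ determine $R(\cdot)$, so the body follows the nominal attitude exactly.

*(iii) implies (ii)* trivially.

*(ii) implies (i).* For $\tau>0$, let $\delta=0$ on $[0,\tau]$, and let $\delta(t)=-(a_d/a_u)\nu(t-\tau)$ afterward. Causality defines this disturbance interval by interval. The function

$$
\omega_\tau(t)=\omega(0)+\frac a{a_u}\int_0^t\nu
$$

generates a nominal trajectory, and $\|\omega-\omega_\tau\|\le a_d\tau$. Its pointing angle is therefore at least $\theta-a_d\tau t$. A subsequential limit as $\tau\to0$ is a nominal trajectory that satisfies (3). ∎

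### A.6 Proof of Proposition 6

The angle in (9) is at least $\max(\phi-\xi,0)$. The function $\rho(\cdot,E)$ is increasing and $1$-Lipschitz, so $F(\xi)\ge\rho(\phi,E)$. Equality holds at $\xi=\phi$ when $x$ coasts along a great circle directly toward $v$. Part (i) follows from (10).

If $\phi-E\ge\theta$, straight braking gives a continuous family of safe trajectories. Suppose instead that $\phi-E<\theta$. Choose $\gamma_1$ with $\phi-\theta<\gamma_1<\min(E,\phi)$, and take any continuous family of nominal trajectories.

Let $\dot A=\hat\omega A$ with $A(0)=I$, and write $A=\exp(\gamma\hat m)$ with $\|m\|=1$. For $0<\gamma<\pi$,

$$
\dot\gamma=m\cdot\omega,\qquad \ddot\gamma=m\cdot\nu+\tfrac12\cot(\gamma/2)\,\|m\times\omega\|^2\ge-1 .
$$

Since $\dot\gamma(0^+)=w(0)$, we have $\dot\gamma^2\ge2(E(0)-\gamma)>0$ until $\gamma$ reaches $\gamma_1$.

For each level in $(0,\gamma_1]$, map the initial direction $e$ to the axis $m$ at the first crossing of that level. The crossings are transversal, so these maps of the sphere form a homotopy. They tend uniformly to the identity as the level tends to zero. The map at $\gamma_1$ therefore has degree one and is onto.

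Some trajectory thus reaches the rotation that turns $x(0)$ directly toward $v$ through the angle $\gamma_1$. Its separation at that time is $\phi(0)-\gamma_1<\theta$. ∎

### A.7 Proof of Proposition 7

(i) The case $\Omega=0$ is trivial. Subtracting $\frac12(\lambda_M+\lambda_m)I$ from $J$ shows that $\|\Omega\times J\Omega\|\le\kappa\|\Omega\|^2$. For $a>a_*$, the trajectory in (29), read in model (A), is safe. By (1), it uses a torque of at most $\lambda_Ma+\kappa\|\Omega(0)\|^2$. This gives the upper bound.

Conversely, take a safe motion with torque bound $U$ and inertial momentum $H=RJ\Omega$. Traverse it with the new clock $s(t)$ defined by

$$
\dot s=\min\{1,\ \|H(0)\|/\|H(s)\|\}.
$$

The new momentum is the projection of $H(s)$ onto the ball of radius $\|H(0)\|$. This projection is $1$-Lipschitz and $\dot s\le1$, so the torque is still bounded by $U$. The new motion is safe, has the same initial state, and satisfies $\|\Omega\|\le\|H(0)\|/\lambda_m$. By (1),

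$$
\lambda_m\|\dot\Omega\|\le U+\kappa\|H(0)\|^2/\lambda_m^2 ,
$$

which gives the lower bound.

(ii) Necessity follows from Proposition 5. Under the gap condition, at most one cone comes within the angle $4E$ of $x(0)$. Use the trajectory in (29) for that cone, or for any cone if there is none. The sensor travels at most $4E$, so it meets no other cone. The sliding mode law of A.5 removes the disturbance. ∎
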